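# Interpolation and Definability for First-Order Modal Logics with Definite Horn Frame Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify interpolation for the first-order modal logics defined by equality-free definite Horn conditions on finitely many accessibility relations, together with seriality and increasing, decreasing, constant, or non-empty domain conditions. In the relational language with equality, Lyndon interpolation, Craig interpolation, and Beth definability turn out to be equivalent. For one modality, they hold exactly when domains are not required to be decreasing or constant, and the serial frames validate no formula $\Box^e(\Diamond^k p\to\Box^n\Diamond p)$ with $n\geq 1$. For several modalities, words replace the exponents. Without equality, when predicates hold only of existing individuals, domains must in addition be increasing. The negative half extends to equality-free existential rules preserved under generated subframes, where confluence alone destroys Beth definability. In particular, the property fails for first-order S4.2 with increasing domains. For finitely many Horn conditions, our criterion is decidable for one modality and undecidable in general.

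## 1 Introduction

A logic has *Craig interpolation* if every valid implication passes through a formula in the vocabulary common to its two sides. Interpolation yields *Beth definability*, which says that whatever a theory determines uniquely can be defined explicitly. Proving these properties is a principal application of analytic calculi, including nested sequent calculi [9, 16]. For propositional modal logics with Horn frame conditions the outcome is uniform: all of them have Craig interpolation [17] (see also [3]).

Lyon [14] gave cut-free nested calculi for first-order modal logics with *general path conditions* and various domain conditions. His *reachability rules* move formulae and terms along paths in a tree of sequents. Lyon and Orlandelli [15] later added equality and proved syntactic cut-elimination. It is natural to ask which of these logics have interpolation.

Two groups of answers are classical. First-order K, T, S4 and some related logics have interpolation over increasing domains [10, 7, 11]. By contrast, Fine [6] showed that Beth definability fails for first-order S5, and for all constant-domain logics between K and S5. Later work repaired these failures by enlarging the language [8, 1], or studied whether a given implication has an interpolant [13]. To the best of our knowledge, the boundary between the two groups has not been determined.

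Our first contribution is to determine it for all equality-free definite Horn conditions, on any finite number of relations, combined with seriality and the domain conditions of [14] (Theorem 17). The general path conditions turn out to supply the only relational obstruction. In the language with equality, interpolation and definability fail if domains are required to be decreasing or constant, or if the serial frames satisfy a condition
$$wR^nu\wedge wR^kv\to uRv\qquad(n\geq 1)$$
from some depth onward. In every other case even Lyndon interpolation holds. For the conditions of [14], the dividing line is whether the reachability rules move formulae and terms only away from the root.

Our second contribution is a cause of failure that needs neither constant domains nor cycles. Individuals introduced at two worlds that cannot reach each other may meet at a later world, and no formula can follow both of them there. Combining this with an argument in the style of Fine, we show that confluence rules out Beth definability under every choice of domain conditions (Theorem 15). This holds for all equality-free existential rules preserved under generated subframes. It applies to S4.2, although propositional S4.2 has interpolation [11].

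Several ingredients are borrowed. The positive proof combines amalgamation along a tree, in the tradition of [10, 11], with the Horn closures of trees familiar from [18]. The first counterexample uses Fine's idea of closing a set of worlds under finite changes. The second uses parity constraints in the manner of Cai, Fürer and Immerman [4].

In Section 2 we define the logics and the criterion. Section 3 proves interpolation, and Section 4 gives the counterexamples. Section 5 derives the classification and studies its decidability, and Section 6 concludes.

## 2 Preliminaries

### 2.1 First-order Modal Logics

Fix a finite non-empty set $I$ of indices, and countably many variables and predicates of each arity. The language $\mathcal L$ is given by
$$\varphi::=\top\mid p(\vec x)\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond_i\varphi\mid\exists x\varphi\qquad(i\in I).$$
The language $\mathcal L^=$ also has atoms $x=y$. The other connectives are defined as usual.

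**Definition 1 (Frame, Model).** A *frame* consists of a non-empty set $W$ of worlds, relations $R_i\subseteq W\times W$ for $i\in I$, and a possibly empty domain $D(w)$ for each $w\in W$. A *model* adds a valuation with $V(p,w)\subseteq D(w)^n$ for each $n$-ary predicate $p$. Satisfaction $M,w\Vdash\varphi(\vec a)$ is defined as usual: variables are rigid, equality is identity, $\Diamond_i$ follows $R_i$, and quantifiers at $w$ range over $D(w)$.

This is the semantics of [14], with several modalities. We also permit all domains to be empty at once. For the conditions of [14] this does not affect the valid sentences, since one can add an isolated reflexive world with one individual.

For a word $\mu\in I^*$, let $R_\mu$ be the corresponding composite relation, with $R_\varepsilon$ the identity. The prefixes $\Diamond_\mu$ and $\Box_\mu$ are defined likewise. We say that $w$ *reaches* $u$ if $wR_\mu u$ for some $\mu$. A frame is *serial* if every $R_i$ is serial.

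**Definition 2 (Frame Conditions).** A *rule* is a sentence $\forall\vec w(\beta\to\exists\vec u\,\eta)$, where $\beta$ and $\eta$ are finite conjunctions of atoms $vR_iv'$ and $\beta$ may be empty. It is a *Horn rule* if $\vec u$ is empty. The *domain conditions* are:

- $\mathrm{Inc}_i$: if $wR_iu$, then $D(w)\subseteq D(u)$;
- $\mathrm{Dec}_i$: if $wR_iu$, then $D(u)\subseteq D(w)$;
- $\mathrm{Ne}$: every $D(w)$ is non-empty.

Constant domains are expressed by $\mathrm{Inc}_i$ together with $\mathrm{Dec}_i$. Throughout, $\mathcal C$ is a set of rules and domain conditions whose frames are closed under generated subframes. We call $\mathcal C$ a *Horn set* if each of its rules is a Horn rule or a seriality condition $\forall w\exists u\,(wR_iu)$. Closure under generated subframes is then automatic.

Rules contain neither equality nor $\bot$, so a frame in which every $R_i$ is $W\times W$ satisfies all rules. A frame whose worlds share one non-empty domain satisfies all domain conditions.

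We write $\models_{\mathcal C}\varphi$ if the sentence $\varphi$ holds at every world of every $\mathcal C$-model. Models can be viewed as two-sorted first-order structures, with an unused individual added if necessary. The $\mathcal C$-models then form an elementary class, and satisfaction is first-order expressible. We may therefore use compactness and $\aleph_1$-saturated elementary extensions [5].

### 2.2 Interpolation and Definability

**Definition 3 (Interpolation, Definability).** Fix one of the languages $\mathcal L$ and $\mathcal L^=$.

- $\mathcal C$ has *Craig interpolation* if, whenever $\models_{\mathcal C}\forall\vec x(\varphi\to\psi)$, there is a formula $\theta(\vec x)$ such that $\models_{\mathcal C}\forall\vec x(\varphi\to\theta)$, $\models_{\mathcal C}\forall\vec x(\theta\to\psi)$, and every predicate of $\theta$ occurs in both $\varphi$ and $\psi$.
- $\mathcal C$ has *Lyndon interpolation* if $\theta$ can moreover be chosen so that each predicate occurring positively (negatively) in $\theta$ does so in both $\varphi$ and $\psi$. Equality does not count as a predicate.
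- A *model of* a sentence $\gamma$ is a $\mathcal C$-model in which $\gamma$ holds at all worlds. We say that $\gamma$ *implicitly defines* $p$ if any two of its models that have the same frame and agree on all other predicates also agree on $p$. It *explicitly defines* $p$ if, for some $p$-free $\theta(\vec x)$, the sentence $\forall\vec x(p(\vec x)\leftrightarrow\theta)$ holds throughout all its models. $\mathcal C$ has *Beth definability* if every sentence that implicitly defines a predicate also explicitly defines it.

**Lemma 4.** *Craig interpolation implies Beth definability.*

*Proof.* Let $\gamma$ implicitly define $p$, and obtain $\gamma'$ by replacing $p$ with a fresh $p'$. Suppose a world satisfies $\Box_\mu(\gamma\wedge\gamma')$ for all $\mu$. Then $p$ and $p'$ agree in the submodel it generates. By compactness,
$$\models_{\mathcal C}\forall\vec x\big((\boxplus\gamma\wedge p(\vec x))\to(\boxplus\gamma'\to p'(\vec x))\big),$$
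where $\boxplus\chi$ is the conjunction of $\Box_\mu\chi$ over some finite set of words. An interpolant contains neither $p$ nor $p'$. Interpreting $p'$ as $p$ shows that it defines $p$ in every model of $\gamma$. ∎

### 2.3 Tree-theoretic Preliminaries

**Definition 5 (Forward).** For $\lambda,\nu,\kappa\in I^*$ and $i\in I$, let
$$G(\lambda,\nu,\kappa,i):=\forall r,w,u,v\,(rR_\lambda w\wedge wR_\nu u\wedge wR_\kappa v\to uR_iv).$$
A Horn set $\mathcal C$ is *forward* if no such condition with $\nu\neq\varepsilon$ holds in all serial $\mathcal C$-frames.

The condition corresponds to the axiom $\Box_\lambda(\Diamond_\kappa p\to\Box_\nu\Diamond_ip)$. For one modality and $\lambda=\varepsilon$, it is the general path condition $G(n,k)$ of [14], with $n=|\nu|$ and $k=|\kappa|$.

Our *trees* are rooted, have edges labeled by $I$, and have every node at finite depth. The *closure* of a tree is the least family of relations $R_i$ that contains its labeled edges and satisfies the Horn rules of $\mathcal C$. An edge $uR_iv$ of the closure is *descending* if $v$ is $u$ or a descendant of $u$. In the *full tree*, each node has two $i$-children for every $i$.

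**Lemma 6.** *Let $\mathcal C$ be a Horn set and $T$ a tree.*

1. *Every homomorphism from $T$ to a $\mathcal C$-frame preserves the edges of the closure.*
2. *Suppose $uR_iv$ in the closure of $T$, and let $w$ be the last common ancestor of $u$ and $v$. Let $\lambda$, $\nu$ and $\kappa$ label the paths from the root to $w$, from $w$ to $u$, and from $w$ to $v$. Then all serial $\mathcal C$-frames satisfy $G(\lambda,\nu,\kappa,i)$.*
3. *If $\mathcal C$ is forward, all edges in the closure of $T$ are descending. Otherwise, the closure of the full tree has an edge that is not descending.*

*Proof.* (1) The preimages of the relations of the frame contain the tree edges and satisfy the Horn rules.

(2) Take walks witnessing the antecedent of $G(\lambda,\nu,\kappa,i)$ in a serial $\mathcal C$-frame, and map the three paths onto them. By seriality, this map extends from parents to children to a homomorphism on $T$. Now apply (1).

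(3) The edge in (2) is descending iff $\nu=\varepsilon$, which gives the first claim. For the second, the closure of the full tree, with a constant non-empty domain, is a serial $\mathcal C$-frame. It therefore satisfies some $G(\lambda,\nu,\kappa,i)$ with $\nu\neq\varepsilon$. Apply this condition to tree paths labeled $\nu$ and $\kappa$ that share only their initial node. ∎

## 3 Interpolation for Forward Logics

We amalgamate two models along a tree. Individuals of the two models are paired separately on each branch, and the pairings on different branches may conflict. Forwardness ensures that no formula can move from one branch to another.

In this section, formulae are in negation normal form. Given formulae $\varphi_1$ and $\varphi_2$, let $\Theta$ be the set of formulae of the chosen language in which:

- a predicate occurs positively only if it is positive in $\varphi_1$ and negative in $\varphi_2$;
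- a predicate occurs negatively only if it is negative in $\varphi_1$ and positive in $\varphi_2$.

The set $\Theta$ contains $\top$ and $\bot$, and is closed under $\wedge,\vee,\exists,\forall,\Diamond_i,\Box_i$ and substitution of variables. For a pair $z$, we write $z_1$ and $z_2$ for its coordinates, and similarly for tuples of pairs.

**Definition 7 (Match).** A *match* between models $M_1$ and $M_2$ is a triple $(w_1,w_2,Z)$, where $w_j$ is a world of $M_j$ and $Z$ is a countable set of pairs of individuals, such that
$$M_1,w_1\Vdash\theta(\vec z_1)\quad\text{implies}\quad M_2,w_2\Vdash\theta(\vec z_2)$$
for all $\theta\in\Theta$ and all tuples $\vec z$ from $Z$. The match is *complete* if, for $j=1,2$ and $\vec z$ from $Z$, every formula $\exists y\,\chi(y,\vec z_j)$ true at $w_j$ has a witness $z'_j$ with $z'\in Z\cap(D_1(w_1)\times D_2(w_2))$.

**Lemma 8.** *Let $(w_1,w_2,Z)$ be a match between $\aleph_1$-saturated models, and let $j\in\{1,2\}$.*

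1. *For each $a\in D_j(w_j)$ there is $z\in D_1(w_1)\times D_2(w_2)$ with $z_j=a$ such that $(w_1,w_2,Z\cup\{z\})$ is a match.*
2. *If $w_jR_iu$, there is a match $(u_1,u_2,Z)$ with $u_j=u$, $w_1R_iu_1$ and $w_2R_iu_2$.*
3. *The match can be made complete by adding pairs from $D_1(w_1)\times D_2(w_2)$.*

*Proof.* (1) Let $j=1$. Consider the $\Theta$-formulae, with parameters from $Z$, that are true of $a$ at $w_1$. If $\theta$ is a finite conjunction of them, then $\exists y\,\theta$ holds at $w_1$, and hence at $w_2$. By saturation, some element of $D_2(w_2)$ satisfies them all.

Let $j=2$, and consider instead the $\Theta$-formulae false of $a$ at $w_2$. If $\theta$ is a finite disjunction of them, then $\forall y\,\theta$ fails at $w_2$, and hence at $w_1$. By saturation, some element of $D_1(w_1)$ falsifies them all.

(2) Argue as in (1), with $\Diamond_i$ and $\Box_i$ in place of $\exists y$ and $\forall y$.

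(3) Apply (1) repeatedly, treating each of the countably many requirements at some finite stage. The union of the resulting chain is a match, since each formula has finitely many parameters. ∎

**Theorem 9 (Lyndon Interpolation).** *Let $\mathcal C$ be a forward Horn set containing no $\mathrm{Dec}_i$. Then $\mathcal C$ has Lyndon interpolation in $\mathcal L^=$. If all $\mathcal C$-frames satisfy every $\mathrm{Inc}_i$, it also has Lyndon interpolation in $\mathcal L$.*

*Proof.* Suppose $\varphi(\vec x)$ and $\psi(\vec x)$ have no Lyndon interpolant. Let $\varphi_1$ and $\varphi_2$ be the negation normal forms of $\varphi$ and $\neg\psi$. We show that $\varphi_1\wedge\varphi_2$ is satisfiable. Here satisfiability and consequence refer to $\mathcal C$-models, with $\vec x$ interpreted in the domain of the current world.

*The initial match.* Let $\Sigma$ be the set of consequences $\theta(\vec x)\in\Theta$ of $\varphi_1$. No finite conjunction from $\Sigma$ is an interpolant, so $\Sigma\cup\{\varphi_2\}$ holds at some $(M_2,w_2,\vec a_2)$. No finite disjunction of $\Theta$-formulae false there belongs to $\Sigma$. Hence some $(M_1,w_1,\vec a_1)$ satisfies $\varphi_1$ and falsifies all these formulae. We may take both models $\aleph_1$-saturated. Pairing $\vec a_1$ with $\vec a_2$ gives a match.

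*The tree.* We build a tree $T$ whose nodes $t$ carry complete matches $(f_1t,f_2t,Z_t)$. The root carries a completion of the initial match. Let $t$ be a node, $j\in\{1,2\}$, and $\vec z$ a tuple from $Z_t$. For each formula $\Diamond_i\chi(\vec z_j)$ true at $f_jt$, use Lemma 8(2) and (3) to give $t$ an $i$-child $t'$ such that
$$f_1t\,R_i\,f_1t',\qquad f_2t\,R_i\,f_2t',\qquad Z_t\subseteq Z_{t'},\qquad M_j,f_jt'\Vdash\chi(\vec z_j).$$
Equip $T$ with the relations of its closure. By Lemma 6(1) and (3),
$$tR_it'\quad\text{implies}\quad f_1t\,R_i\,f_1t',\quad f_2t\,R_i\,f_2t',\quad\text{and}\quad Z_t\subseteq Z_{t'}.\tag{a}$$
We also have
$$z_1\in D_1(f_1t)\iff z_2\in D_2(f_2t)\qquad\text{for all }z\in Z_t.\tag{b}$$
In $\mathcal L^=$, this holds because $\exists y(y=x)$ and $\forall y(y\neq x)$ belong to $\Theta$. In $\mathcal L$, both sides of (b) are true when $z$ is introduced, and they remain true because domains increase.

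*The model.* Define a model $N$ on $T$ by setting
$$D(t):=Z_t\cap(D_1(f_1t)\times D_2(f_2t)).$$
Put a tuple $\vec z$ from $Z_t$ in $V(p,t)$ iff, for some $j$, the predicate $p$ occurs positively in $\varphi_j$ and $\vec z_j\in V_j(p,f_jt)$. By (b), such a tuple lies in $D(t)$.

The Horn rules hold in $N$ by construction. The seriality conditions of $\mathcal C$ are inherited through the witnesses for $\Diamond_i\top$, and $\mathrm{Ne}$ through the witnesses for $\exists y\top$. Each $\mathrm{Inc}_i\in\mathcal C$ is inherited by (a). Thus $N$ is a $\mathcal C$-model.

*Truth.* We show by induction that, for each subformula $\chi$ of $\varphi_j$ and each $\vec z$ from $Z_t$,
$$M_j,f_jt\Vdash\chi(\vec z_j)\quad\text{implies}\quad N,t\Vdash\chi(\vec z).$$

- Positive predicate literals are immediate.
- Suppose $\neg p(\vec y)$ occurs in $\varphi_1$ and holds of $\vec z_1$ at $f_1t$. Then $\vec z$ could enter $V(p,t)$ only through a positive occurrence of $p$ in $\varphi_2$. In that case $\neg p(\vec y)\in\Theta$, so $\vec z_2\notin V_2(p,f_2t)$. Hence $\vec z\notin V(p,t)$. Negative literals of $\varphi_2$ are dual, using $p(\vec y)\in\Theta$.
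- In $\mathcal L^=$, the set $Z_t$ is a partial bijection, since equalities and inequalities belong to $\Theta$. This handles the remaining literals.
- Conjunction and disjunction are immediate. The case of $\exists$ follows from completeness, and that of $\forall$ from the definition of $D(t)$.
- The case of $\Diamond_i$ follows from the construction of $T$, and that of $\Box_i$ from (a).

So the root of $N$ satisfies $\exists\vec x(\varphi\wedge\neg\psi)$. ∎

## 4 Failures of Definability

In this section $\mathcal C$ need not be a Horn set.

**Definition 10 (Confluent, Linked).** Let $\nu_1,\nu_2$ be non-empty words. We call $\mathcal C$ *$(\nu_1,\nu_2)$-confluent* if, in every serial $\mathcal C$-frame, every world reaches a world $w$ with the following property: whenever $wR_{\nu_1}u_1$ and $wR_{\nu_2}u_2$, the worlds $u_1$ and $u_2$ reach a common world. We call $\mathcal C$ *$(\nu_1,\nu_2)$-linked* if the same holds with the stronger conclusion that $u_1$ reaches $u_2$.

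Fix a unary predicate $e$. For a finite list $\vec q$ of predicates, let $\pi(\vec q)$ be the conjunction, over all $i\in I$ and all $q$ in $\vec q$, of
$$\Diamond_i\top,\qquad\forall x\,\Box_ie(x),\qquad\forall\vec x\big((q(\vec x)\to\Box_iq(\vec x))\wedge(\neg q(\vec x)\to\Box_i\neg q(\vec x))\big).$$
Every model of $\pi(\vec q)$ is serial. If $w$ reaches $u$ in such a model, then $D(w)\subseteq D(u)$, and each $q$ holds of the same tuples from $D(w)$ at $w$ and at $u$.

In the models constructed below, predicates that are not mentioned are empty.

**Lemma 11.** *If $\mathcal C$ contains some $\mathrm{Dec}_i$, or is $(\nu,\nu)$-linked for some $\nu$, then Beth definability fails in both $\mathcal L$ and $\mathcal L^=$.*

*Proof.* In the first case, put $\nu:=i$. Let
$$A(z):=\exists x\forall y\big(s(z,x,y)\to(f(y)\leftrightarrow p(y))\big),$$
and let $\gamma$ be the conjunction of $\pi(p,s)$ with
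$$\forall z,x,x'\,\exists x''\,\forall y\big(s(z,x'',y)\to s(z,x,y)\wedge s(z,x',y)\big),\tag{1}$$
$$\forall z\,\Diamond_\nu A(z),\tag{2}$$
$$\forall z\big(p(z)\leftrightarrow\Box_\nu A(z)\big).\tag{3}$$

*The definition is implicit.* Take a model of $\gamma$, a world $r$, and $c\in D(r)$. In the first case let $w:=r$. In the second, choose $w$ by Definition 10, so that the $R_\nu$-successors of $w$ all reach one another. The choice depends only on the frame. In either case, $\pi(p,s)$ ensures that these successors have a common domain $U\ni c$ and common extensions of $s$ and $p$.

For $X,Y\subseteq U$, write $X\sim Y$ if $X$ and $Y$ agree on $\{b\mid s(c,a,b)\}$ for some $a\in U$. By (1), this is an equivalence relation, and its definition does not involve $p$. At an $R_\nu$-successor $u$ of $w$, the formula $A(c)$ says that $V(f,u)$ is equivalent to the common extension of $p$. By (2) and (3), $p(c)$ therefore holds at $w$ iff the sets $V(f,u)$ with $wR_\nu u$ are pairwise equivalent. Since $p(c)$ has the same value at $r$ and $w$, it is determined by the frame and the other predicates.

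*A model.* Let $\Delta$ be the tree of finite sequences of rationals, with the children of each node ordered as $\mathbb Q$. Let $s(c,a,b)$ hold iff $b$ is a child of $c$ and, if $a$ is also a child of $c$, then $a<b$.

Call $X\subseteq\Delta$ *generic* if both $X$ and its complement are dense among the children of every node. Fix a generic set $P$. Let $P'$ agree with $P$ on the children of each $c\in P$, and with the complement of $P$ on the children of each $c\notin P$. Its value at the root is irrelevant.

Let $W$ consist of the sets that differ finitely from $P$ or from $P'$. All of them are generic. Let every $R_i$ be $W\times W$ and every domain be $\Delta$. At a world $X$, interpret $e$ as $\Delta$, $p$ as $P$, $f$ as $X$, and $s$ as above.

This is a $\mathcal C$-model of $\pi(p,s)$. It satisfies (1), since for fixed $c$ the sets $\{b\mid s(c,a,b)\}$ form a chain. The formula $A(c)$ holds at $X$ iff $X$ and $P$ agree on all sufficiently large children of $c$. This is always true at $P$. It is true at all worlds if $c\in P$, and false at $P'$ if $c\notin P$. Hence (2) and (3) hold.

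*The definition is not explicit.* For $X,Y\in W$, a *partial isomorphism* from $X$ to $Y$ is a bijection $h$ between finite non-empty prefix-closed subsets of $\Delta$ that preserves and reflects the child relation and the order of siblings, and satisfies $a\in X\iff h(a)\in Y$. We claim that for every $p$-free $\theta\in\mathcal L^=$ and every $\vec a$ from the domain of $h$,
$$X\Vdash\theta(\vec a)\iff Y\Vdash\theta(h\vec a).$$
The proof is by induction, and the atomic and Boolean cases are clear. For quantifiers, genericity lets us add any node to the domain or range of $h$, one prefix at a time. For modalities, given any world $X'$, a finite change to $Y$ yields a world $Y'$ such that $h$ is a partial isomorphism from $X'$ to $Y'$. The converse direction is symmetric.

Now choose children $a\in P$ and $b\notin P$ of the root of $\Delta$, and a world $X$ containing both. The map that fixes the root and sends $a$ to $b$ is a partial isomorphism from $X$ to itself. So no $p$-free formula defines $p$ at $X$. ∎

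The preceding argument compares worlds with a common domain. The next one needs only a common future. We first illustrate it with a finite counterexample to Craig interpolation.

**Example 12.** Over S4.2 frames with increasing domains, the following sentences are jointly unsatisfiable:
$$\varphi:=\Diamond\exists x(m_1(x)\wedge\Box p(x))\wedge\Diamond\exists y\big(m_2(y)\wedge\Box\forall x(p(x)\to s(x,y))\big),$$
$$\chi:=\Box\forall x(m_1(x)\to\Box q(x))\wedge\Box\forall y\big(m_2(y)\to\Box\forall x(q(x)\to\neg s(x,y))\big).$$
Indeed, the two worlds witnessing $\varphi$ have a common successor, where $s$ must both hold and fail of the two witnessing individuals.

Take the four-element partial order with $w<u_1,u_2<v$, and let
$$D(w)=\{0\},\quad D(u_1)=\{0,a\},\quad D(u_2)=\{0,b\},\quad D(v)=\{0,a,a',b,b'\}.$$
Let $m_1$ hold only of $a$ at $u_1$, and $m_2$ only of $b$ at $u_2$. Let $p$ and $q$ hold of $a$ wherever it exists, and of nothing else. Let $s$ be empty outside $v$. If $V(s,v)=\{(a,b),(a',b')\}$, then $w$ satisfies $\varphi$. If $V(s,v)=\{(a,b'),(a',b)\}$, then $w$ satisfies $\chi$.

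In the shared vocabulary, the two submodels generated by any world other than $w$ are isomorphic by a map fixing $0$: swap $a$ with $a'$, or $b$ with $b'$. Since $D(w)=\{0\}$, an induction shows that the two models satisfy the same shared sentences at $w$. Hence $\varphi\to\neg\chi$ has no interpolant.

This example does not refute Beth definability, because its auxiliary predicates are not uniquely determined. We overcome this by iterating it indefinitely, so that each value of $p$ is fixed by two later values of $p$.

Call a frame *$(\nu_1,\nu_2)$-forking* if for every world $w$ there are worlds $w^1,w^2$ with $wR_{\nu_1}w^1$ and $wR_{\nu_2}w^2$, neither of which reaches the other.

**Lemma 13.** *Suppose that $\mathcal C$ contains no $\mathrm{Dec}_i$, is $(\nu_1,\nu_2)$-confluent, and has a serial $(\nu_1,\nu_2)$-forking frame. Then Beth definability fails in both $\mathcal L$ and $\mathcal L^=$.*

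*Proof.* Let $\gamma$ be the conjunction of $\pi(p,l_1,l_2)$ with
$$\forall x(m(x)\to p(x)),\tag{4}$$
$$\forall z\,\exists k\bigwedge_{j=1,2}\Diamond_{\nu_j}\exists x\big(m(x)\wedge l_j(z,k,x)\big),\tag{5}$$
$$\forall z,k,x,y\,\big(l_1(z,k,x)\wedge l_2(z,k,y)\wedge p(x)\wedge p(y)\to(p(z)\leftrightarrow s(z,x,y))\big).\tag{6}$$

*The definition is implicit.* Take a model of $\gamma$, a world $r$, and $a\in D(r)$. Choose $w$ by Definition 10. Applying (5) to $a$ at $w$ gives an individual $k$, worlds $u_j$ with $wR_{\nu_j}u_j$, and individuals $a_j$ such that $m(a_j)$ and $l_j(a,k,a_j)$ hold at $u_j$. Let $v$ be reachable from both $u_1$ and $u_2$. None of these choices depends on $p$.

By (4) and $\pi(p,l_1,l_2)$, the antecedent of (6) holds of $a,k,a_1,a_2$ at $v$. Since $p(a)$ has the same value at $r$ and $v$, it holds at $r$ iff $s(a,a_1,a_2)$ holds at $v$.

*A model.* Take the worlds and relations of the forking frame, and fix $w^1,w^2$ for each $w$. We generate a forest of *cells*. Each cell is *born* at one world, and *exists* at all worlds reachable from there.

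- For each world $w$, there is a root cell $[w]$, born at $w$.
- If a cell $c$ exists at $w$, it has two children $(c,w,1)$ and $(c,w,2)$, born at $w^1$ and $w^2$ respectively. We call these two cells *twins*.

The parent of a cell exists wherever the cell does. Let $D(t)$ consist of the pairs $(c,b)$ such that $c$ exists at $t$ and $b\in\mathbb Z_2$. These domains are non-empty and increasing, so we have a $\mathcal C$-frame. Interpret the predicates on $D(t)$ as follows:

- $e$ holds of everything;
- $p$ holds of $(c,b)$ iff $b=0$;
- $m$ holds of $(c,b)$ iff $b=0$ and $c$ is a non-root cell born at $t$;
- $l_j$ holds of the triples whose cells have the form $c,\ [w],\ (c,w,j)$;
- $s$ holds of the triples $(c,b),\ ((c,w,1),b_1),\ ((c,w,2),b_2)$ with $b+b_1+b_2=0$.

Clearly $\pi(p,l_1,l_2)$ and (4) hold. For (5) at $w$ and $z=(c,b)$, take $k=([w],0)$ and the witness $((c,w,j),0)$ at $w^j$. The antecedent of (6) forces $x$ and $y$ to lie over twin children of the cell of $z$, with $b_1=b_2=0$. Hence (6) holds too.

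*The definition is not explicit.* A *flip* is a map $\delta$ from cells to $\mathbb Z_2$ such that
$$\delta(c)+\delta(c,w,1)+\delta(c,w,2)=0$$
for every pair of twins. Flips can be constructed from the roots downward: given the value of a parent, we may choose the value of either twin freely and solve for the other.

A flip acts on individuals by $(c,b)\mapsto(c,b+\delta(c))$. This action permutes each domain and preserves $e$, $l_1$, $l_2$ and $s$. The *cluster* of $t$ is the set of worlds that both reach $t$ and are reachable from it. Call $\delta$ *safe at $t$* if it vanishes on all non-root cells born in the cluster of $t$. Such a flip also preserves $m$ at $t$.

*Claim. If $\delta$ is safe at $t$ and $t$ reaches $t'$, then some flip $\delta'$ is safe at $t'$ and agrees with $\delta$ on all cells existing at $t$.*

If $t'$ lies in the cluster of $t$, take $\delta'=\delta$. Otherwise, call a cell *old* if it exists at $t$, and *new* if it is a non-root cell born in the cluster of $t'$. No cell is both, since $t'$ does not reach $t$. We prescribe the value $\delta(c)$ for old cells and $0$ for new cells.

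The twin of a new cell is neither old nor new. Otherwise its birthplace would reach $t'$, and hence the birthplace of the new cell, contrary to forking.

Now let $\delta'=\delta$ on root cells and proceed downward. If two twins are old, so is their parent, and the prescribed values already satisfy their equation. In every other case at most one twin has a prescribed value, so we can solve the equation. This proves the claim.

It follows by induction that, for every $p$-free $\theta\in\mathcal L^=$, every $\vec a$ from $D(t)$, and every $\delta$ safe at $t$,
$$t\Vdash\theta(\vec a)\iff t\Vdash\theta(\delta\vec a).$$
The atomic, Boolean and quantifier cases follow from the properties of the action. In the modal case, apply the induction hypothesis at each successor $t'$ to the flip $\delta'$ from the claim, noting that $\delta'\vec a=\delta\vec a$.

Finally, fix a world $t$. At most one cell in each pair of twins is born in the cluster of $t$. The downward construction therefore gives a flip that is safe at $t$ and has $\delta([t])=1$. So no $p$-free formula distinguishes $([t],0)$ from $([t],1)$ at $t$, whereas $p$ does. ∎

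The next lemma shows that the two constructions together cover all confluent cases.

**Lemma 14.** *If $\mathcal C$ is neither $(\nu_1,\nu_2)$-linked nor $(\nu_2,\nu_1)$-linked, then it has a serial $(\nu_1,\nu_2)$-forking frame.*

*Proof.* Skolemize the rules of $\mathcal C$. Add a constant $o$, and unary function symbols $g_{i,j}$ for $i\in I$ and $j\in\{1,2\}$, with the clauses $xR_i\,g_{i,j}(x)$. Let $H$ be the least Herbrand model of the resulting definite clauses, and let $F$ be its subframe generated by $o$. With a constant non-empty domain, $F$ is a serial $\mathcal C$-frame. For $w\in F$ and $\nu_j=i_1\cdots i_n$, put
$$w^j:=g_{i_n,j}(\cdots g_{i_1,j}(w)\cdots).$$

Suppose that $w^1$ reaches $w^2$ for some $w\in F$. Let $r$ be any world of any serial $\mathcal C$-frame $F'$, and interpret the Skolem functions in $F'$. By recursion on terms, define a map $h:H\to F'$ that sends $o$ to $r$, commutes with the Skolem functions, and sends each $g_{i,j}(t)$ to an arbitrary $R_i$-successor of $h(t)$. Every such map is a homomorphism, because the preimages of the relations of $F'$ satisfy the clauses. Fix one. Then $r$ reaches $h(w)$.

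Let $h(w)R_{\nu_1}u_1$ and $h(w)R_{\nu_2}u_2$. Repeat the recursion, keeping the values on $w$ and its subterms, and sending the terms leading from $w$ to $w^j$ along a walk to $u_j$. This is possible because these two sequences of terms share only $w$. The resulting homomorphism shows that $u_1$ reaches $u_2$. Thus $\mathcal C$ is $(\nu_1,\nu_2)$-linked, a contradiction.

Symmetrically, $w^2$ never reaches $w^1$. Hence $F$ is forking. ∎

**Theorem 15 (Failure of Definability).** *Let $\mathcal C$ be a set of rules and domain conditions whose frames are closed under generated subframes. If $\mathcal C$ contains some $\mathrm{Dec}_i$, or is $(\nu_1,\nu_2)$-confluent for some non-empty words, then it has neither Beth definability nor Craig interpolation, in either $\mathcal L$ or $\mathcal L^=$.*

*Proof.* By Lemma 4, it suffices to refute Beth definability. By Lemma 11, we may assume that $\mathcal C$ contains no $\mathrm{Dec}_i$ and is not $(\nu,\nu)$-linked for any $\nu$.

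If $\mathcal C$ is $(\nu_1,\nu_2)$-linked, then it is $(\nu_1,\nu_1)$-confluent, since any $R_{\nu_2}$-successor of $w$ serves as the common world. The same holds with the two words exchanged. So, after replacing the pair if necessary, $\mathcal C$ is $(\nu_1,\nu_2)$-confluent and is linked in neither order. Lemmas 14 and 13 now apply. ∎

In particular, the theorem applies whenever $\mathcal C$ includes the frame condition of a Scott–Lemmon axiom $\Diamond^h\Box^i p\to\Box^j\Diamond^kp$ with $h,j\geq1$ and $i+k\geq1$. This covers K4.2 and S4.2 under every choice of domain conditions.

One further obstruction arises without equality, because predicates hold only of existing individuals.

**Lemma 16.** *If some $\mathcal C$-frame violates some $\mathrm{Inc}_i$, then Beth definability fails in $\mathcal L$.*

*Proof.* Let $q$ be nullary, and let $\gamma$ be
$$(\neg q\to\forall x\,p(x))\wedge\big(q\to\forall x(p(x)\leftrightarrow\Diamond_i(\neg q\wedge p(x)))\big).$$
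Given a frame and an interpretation of $q$, exactly one interpretation of $p$ satisfies $\gamma$ everywhere. It is the whole domain where $q$ fails, and this determines it where $q$ holds.

Take a $\mathcal C$-frame with $wR_iu$ and $b\in D(w)\setminus D(u)$. Add a fresh individual $a$ to every domain, which preserves $\mathcal C$. Let $q$ fail exactly at $u$. Then $p(a)$ holds at $w$ and $p(b)$ does not. All other predicates of positive arity are empty, so the truth of a $p$-free $\mathcal L$-formula does not depend on the assignment. Hence no such formula defines $p$. ∎

## 5 The Classification

**Theorem 17 (Classification).** *For every Horn set $\mathcal C$, the following are equivalent in $\mathcal L^=$:*

1. *$\mathcal C$ has Lyndon interpolation;*
2. *$\mathcal C$ has Craig interpolation;*
3. *$\mathcal C$ has Beth definability;*
4. *$\mathcal C$ is forward and contains no $\mathrm{Dec}_i$.*

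*In $\mathcal L$, the same equivalence holds once (4) is strengthened by requiring all $\mathcal C$-frames to satisfy every $\mathrm{Inc}_i$.*

*Proof.* The implication from (1) to (2) is trivial, that from (2) to (3) is Lemma 4, and that from (4) to (1) is Theorem 9.

Suppose $\mathcal C$ is not forward. Then all serial $\mathcal C$-frames satisfy some $G(\lambda,\nu,\kappa,i)$ with $\nu\neq\varepsilon$. Given a world $r$ of such a frame, choose $w$ and $v$ with $rR_\lambda w$ and $wR_\kappa v$. Every $R_\nu$-successor of $w$ reaches $v$, so $\mathcal C$ is $(\nu,\nu)$-confluent. Therefore (3) implies (4) by Theorem 15, together with Lemma 16 in the case of $\mathcal L$. ∎

**Corollary 18.** *Let $\mathcal C$ be a set of the conditions considered in [14]: seriality, general path conditions $G(n,k)$, and domain conditions for one relation. In $\mathcal L^=$, each of the three properties holds iff*

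- *every $G(n,k)\in\mathcal C$ has $n=0$, and*
- *$\mathcal C$ contains neither the decreasing nor the constant domain condition.*

*In $\mathcal L$, each holds iff, in addition, $\mathcal C$ contains the increasing domain condition.*

*Proof.* A condition with $n\geq1$ violates forwardness by definition. If every condition has $n=0$, the closure of a tree is contained in its reflexive transitive closure, so $\mathcal C$ is forward by Lemma 6(3). Finally, if $\mathcal C$ has no domain condition other than $\mathrm{Ne}$, a universal two-world frame with disjoint non-empty domains is a $\mathcal C$-frame whose domains do not increase. ∎

Thus, with equality and varying or increasing domains, exactly six of the fifteen logics of the modal cube have the three properties: K, KD, T, K4, KD4 and S4. With several modalities, every set of inclusions $R_\kappa\subseteq R_i$ is forward by the same argument. A converse inclusion $R_j^{-1}\subseteq R_i$ is the condition $G(\varepsilon,j,\varepsilon,i)$, so every Horn set containing one lacks all three properties.

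**Remark 19.** The $\mathcal L^=$ part of Theorem 17 also holds if predicates may apply to individuals outside $D(w)$, as in Kripke's semantics [12]. Agreement on the defined predicate is then read as agreement on tuples from $D(w)$. Theorem 9 used the restriction on valuations only to verify it for $N$. In Lemmas 11 and 13, it suffices to replace $e(x)$ by $\exists y(y=x)$.

We finish by asking whether the criterion can be checked effectively.

**Theorem 20.** *For one modality, it is decidable whether a finite Horn set has Craig interpolation in $\mathcal L^=$. The problem is undecidable when $I$ is part of the input.*

*Proof.* By Theorem 17, it suffices to consider forwardness. Its failure is semi-decidable: by Lemma 6(3), we can search for a derivation of a non-descending edge in the closure of the full tree.

Let $|I|=1$, so that the full tree is binary, and suppose $\mathcal C$ is forward. Let $J_d$ be the set of $k$ such that all serial $\mathcal C$-frames satisfy
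$$rR^dw\wedge wR^kv\to wRv.$$
By Lemma 6, the closure relates a node of depth $d$ exactly to the nodes lying $k$ steps below it for $k\in J_d$. We have $1\in J_d\subseteq J_{d+1}$. If $k,k'\in J_d$ are positive, then $k+k'-1\in J_d$, by first contracting the initial $k'$ steps of a walk.

Hence the sets $\{k-1\mid k\in J_d,\ k\geq1\}$ form an ascending chain of submonoids of $\mathbb N$. Every such submonoid is finitely generated and ultimately periodic. So each $J_d$ is ultimately periodic, and the sequence $(J_d)$ is eventually constant. The closure is therefore definable in monadic second-order logic over the binary tree.

Consequently, $\mathcal C$ is forward iff some relation definable in that logic contains the tree edges, has only descending edges, and satisfies the Horn rules. The monadic second-order theory of the binary tree is decidable [19], so forwardness is semi-decidable as well. This proves the first claim.

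For the second, take two context-free grammars without empty productions, with the same terminals, disjoint sets of non-terminals, and start symbols $a$ and $b$. It is undecidable whether their languages intersect [2]. Let $I$ consist of all their symbols and a fresh index $c$. Let $\mathcal C$ contain $R_\kappa\subseteq R_i$ for each production $i\to\kappa$, together with
$$xR_ay\wedge xR_by\to yR_cx.$$
In the closure of the full tree, $xR_ay$ holds iff $y$ lies below $x$ along a word derivable from $a$, and likewise for $b$. A word derivable from both is non-empty and consists of terminals. Hence there is a non-descending edge iff the two languages intersect. ∎

## 6 Conclusion

For equality-free definite Horn conditions, first-order interpolation and definability are governed by the direction in which formulae and individuals can travel in a tree. This separates logics that are alike in having cut-free nested calculi and propositional interpolation. In particular, the interpolation method of [16] cannot extend to all the calculi of [14] without enlarging the language.

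Several questions remain. Our positive proof is model-theoretic, and it would be useful to extract interpolants directly from nested proofs in the forward cases. The classification does not cover frame conditions containing equality, disjunction or $\bot$, and for general existential rules we have proved only a negative result. Finally, one may ask whether each of the failing logics has a least extension of its language with interpolation, and how such an extension compares with the hybrid language of [1].
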